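# RANDOM-DEPTH AUDITS FOR CONFORMAL RETRIEVAL WITH INCOMPLETE CANDIDATE POOLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online conformal retrieval can hold cumulative coverage above a target $\phi$ after every query, provided that each candidate pool is known to contain the correct document. Real pools carry no such promise. The attainable target is then coverage among answerable queries, which semi-bandit feedback hides: a miss looks the same whether the answer was ranked too low or was absent. We determine the document cost of guaranteeing this hidden coverage. Outside degenerate cases, a guarantee with probability one costs linearly many extra documents. With failure probability $\delta\le 1/T$ and $\log(1/\delta)=o(T)$, the smallest excess cost over $T$ i.i.d. queries is

$$\big(C^\star+o(1)\big)\big(T^2\log(1/\delta)\big)^{1/3},\qquad C^\star=3\big(\lambda^2\phi^2\Psi^2/2\big)^{1/3}.$$

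Here $\lambda$ is the marginal document cost of a hit, and $\Psi$ is an explicit functional of the query distribution. The law holds for every distribution with a unique $\lambda$. The lower bound allows arbitrary returned sets and knowledge of the distribution. Our method occasionally extends its proposal to a random depth, and it protects every prefix of an adversarial sequence. If the score determines relevance probability through an unknown nonincreasing Lipschitz function, the method comes arbitrarily close to $C^\star$ without knowing the distribution.

## 1 INTRODUCTION

A retrieval system passes a few documents from a candidate pool to a downstream reader and pays for each one. Conformal retrieval asks that the correct document be among them on a prescribed fraction of queries. Under semi-bandit feedback, the system learns which document was correct only if it returned that document (Ge et al., 2025). We study pools that may lack the correct document, as happens when a first-stage retriever fails or the corpus has no answer. We seek small sets that cover a prescribed fraction of the *answerable* queries seen so far, after every query.

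Existing hard guarantees rely on complete pools. Anonymous (2026) keeps a miss budget, returns the full pool when the budget runs out, and proves that average cost converges to that of the best fixed threshold. Liu (2026) shows that, when labels are observed, the same constraint costs $\Theta(\log T)$ at a known horizon under regularity conditions. Both can count coverage failures exactly, because every miss is one.

With incomplete pools, the system cannot read its own budget. Charging every miss is safe but wasteful. Estimating the unanswerable rate once is unsafe, because unanswerable queries can later be replaced by queries with deeply ranked answers without any change in feedback. The system must keep buying information and must hold a reserve of hits against its remaining uncertainty.

We introduce *random-depth audits*, which extend a proposal down the ranking by a random amount. The outcome of the extended set determines the outcome of every shorter set. These counterfactual outcomes give an unbiased estimate of whether the query was answerable. A supermartingale converts the estimates into a certified budget, and the budget sets the next threshold.

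Our main result is that this mechanism is optimal, including its leading constant. The central step constructs a way of hiding answers in the ranking that none of the $2^K$ possible sets detects more cheaply than a prefix does. The gain over counting misses can be large. In the example of Section 6, any guarantee with probability one needs more than 28 documents per query, while the audited cost converges to 0.96.

We make three contributions.

- We guarantee cumulative coverage among answerable queries on arbitrary sequences, and show that a positive failure probability is necessary for sublinear excess cost (Propositions 1 and 2).
- We determine the optimal excess cost over all policies, with its exact distribution-dependent constant (Lemma 1 and Theorem 1).
- We approach this constant without knowing the distribution. For miscalibrated scores, the same method still converges to the best fixed-threshold cost (Theorem 2).

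## 2 Related Work

**Online conformal prediction with hard coverage.** Threshold trackers control long-run coverage on arbitrary sequences (Gibbs & Candès, 2021; Angelopoulos et al., 2023). Anonymous (2026) protects every prefix with a rule related to conservative bandits (Wu et al., 2016). We take from that paper the prefix constraint, the full-pool fallback and the recovery of a smaller set's outcome from a larger return. Liu (2026) and Gui et al. (2026) quantify the cost of enforcing observed coverage. Equation (3) is the analogue of Liu's excess-size decomposition.

**Conformal prediction with partial feedback.** Semi-bandit and bandit methods may not see the label, but they see whether it was covered (Ge et al., 2025; Yang et al., 2026; Gollapudi et al., 2026). Skalse et al. (2026) obtain labels through separate queries. Xu et al. (2024) combine randomized label queries, control variates and betting to control population risk at all times, and our certificate uses the same ingredients. Our constraint concerns the realized sequence, and information can be bought only by returning more documents.

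**Recall audits and costly observations.** Anthony & Salehzadeh Nobari (2026) certify recall by sampling excluded items. Yu et al. (2026) study the cost of verifying calibration pools. The exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006). Our contribution is the exact cost for each distribution, together with an optimal audit design. We know of no earlier efficiency guarantee for prefix coverage with incomplete pools.

**Unbiased truncation and optimal design.** Our estimator is a randomly truncated telescoping sum (McLeish, 2011; Rhee & Glynn, 2015), or equivalently an augmented inverse-probability estimator (Robins et al., 1994). Its variance has the form of Greenwood's formula (Kaplan & Meier, 1958). Rhee and Glynn optimize the truncation law along a given chain of approximations. Lemma 1 is a dual certificate in the spirit of Elfving (1952), showing that here no design outside the chain does better. The confidence bound is a betting bound (Waudby-Smith & Ramdas, 2024).

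## 3 Setup

### 3.1 Incomplete pools and semi-bandit feedback

Query $t$ presents $Z_t$, a question together with $K$ candidates indexed by $\mathcal Y=\{1,\dots,K\}$. Its hidden label is $Y_t\in\mathcal Y\cup\{\bot\}$, where $\bot$ means that no candidate is correct. A policy sees $Z_t$ and returns any set $R_t\subseteq\mathcal Y$, possibly at random. Write $A_t=\mathbf 1\{Y_t\in R_t\}$. The feedback $O_t$ is $Y_t$ if $A_t=1$, and is the word "miss" otherwise.

A fixed score $s(z,j)\in[0,1]$ defines the threshold sets $C(z,\tau)=\{j:s(z,j)\le\tau\}$ for $\tau\in\mathbb R$.

### 3.2 Cumulative coverage and document cost

Fix $\phi=1-\alpha\in(0,1)$. The number of answerable queries and the coverage slack are

$$N_t=\sum_{i\le t}\mathbf 1\{Y_i\ne\bot\},\qquad S_t=\sum_{i\le t}A_i-\phi N_t. \tag{1}$$

A policy is **$\delta$-valid** if $\mathbb P(S_t\ge0\text{ for all }t\le T)\ge1-\delta$ against every adversary. The adversary chooses $(Z_t,Y_t)$ knowing the entire past, but not the policy's fresh randomness. For complete pools, $S_t\ge0$ is the constraint of Anonymous (2026).

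Cost is evaluated on i.i.d. queries with law $P$. Put $p_y(z)=P(Y=y\mid Z=z)$, $p(R)=\sum_{j\in R}p_j$ and $\rho=P(Y\neq\bot)>0$. The benchmark $J^\star$ is the least value of $\mathbb E|R|$ over all randomized rules $Z\mapsto R$ with $P(Y\in R)\ge\phi\rho$. It is no larger than the cost of any feasible threshold. As in Sadinle et al. (2019),

$$J^\star=\max_{\mu\ge0}\mathcal L(\mu),\qquad \mathcal L(\mu)=\mu\phi\rho-\mathbb E\sum_j(\mu p_j(Z)-1)_+ . \tag{2}$$

Let $\lambda$ be a maximizer, and define the nonnegative gap

$$\Delta_z(R)=\sum_{j\in R}(1-\lambda p_j)_++\sum_{j\notin R}(\lambda p_j-1)_+ .$$

The excess cost of every policy satisfies

$$\mathcal E_T:=\mathbb E\sum_{t\le T}|R_t|-TJ^\star=\lambda\,\mathbb E S_T+\mathbb E\sum_{t\le T}\Delta_{Z_t}(R_t). \tag{3}$$

Appendix A.2 verifies Equations (2) and (3). Let $\mathcal E_T^\star$ be the infimum of $\mathcal E_T$ over $\delta$-valid policies, which may be designed for $P$. Throughout,

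$$\ell=\log(1/\delta),\qquad \kappa=\ell/T,\qquad B=(T^2\ell)^{1/3}=T\kappa^{1/3}.$$

### 3.3 The audit constant

Fix $z$ and number its candidates so that $p_1\ge\dots\ge p_K$. Define

$$m_i=1-\sum_{k\le i}p_k,\qquad r_i=\frac{p_\bot}{m_i},\qquad c_i=(1-\lambda p_i)_+,\qquad v_i=p_\bot(r_i-r_{i-1})=p_ir_{i-1}r_i, \tag{4}$$

with $r_i=1$ if $m_i=0$. Thus $r_i$ is the probability that the query is unanswerable, given that the top $i$ candidates miss. Document $i$ has net cost $c_i$ and removes $v_i$ from the variance of answerability. Set

$$\psi(z)=\inf_{a_1\ge\dots\ge a_K>0}\ \frac12\sum_{i=1}^K\Big(c_ia_i+\frac{v_i}{a_i}\Big),\qquad \Psi=\mathbb E\,\psi(Z). \tag{5}$$

The variable $a_i$ is the relative frequency with which an audit reaches depth $i$.

The infimum has a closed form (Appendix A.3). Keep the candidates with $0<p_i<1/\lambda$, plot cumulative $v$ against cumulative $c$, and take the least concave majorant. Then $\psi(z)$ is the sum of $\sqrt{\text{width}\times\text{height}}$ over its linear pieces.

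We also have

$$p_\bot\sum_i\sqrt{c_ip_i}\ \le\ \psi(z)\ \le\ \min\Big\{\sum_i\sqrt{c_ip_i},\ \sqrt{Kp_\bot}\Big\}. \tag{6}$$

The lower bound follows from $v_i\ge p_\bot^2p_i$ and the AM–GM inequality. For the first upper bound, use $v_i\le p_i$ and $a_i=\sqrt{p_i/c_i}$, taking limits where needed. For the second, use a constant $a$ and $\sum_iv_i\le p_\bot$. Hence $\psi(z)>0$ exactly when $p_\bot>0$ and some candidate has $0<p_i<1/\lambda$.

## 4 Method

After a short pilot, each query forms a proposal from a certified budget, extends it to a random depth, and updates the budget. Counters and query indices restart after the pilot.

### 4.1 Auditing to a random depth

Number the candidates by increasing score, so that the proposal $C_t=C(Z_t,\tau_t)$ is a prefix. Section 4.3 supplies a rate $\gamma>0$, intensities $M\ge a_1(z)\ge\dots\ge a_K(z)\ge1/M$, and guesses $\hat r_0(z),\dots,\hat r_K(z)\in[0,1]$ with $\hat r_K=1$. Put

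$$\pi_i=\begin{cases}1,&0\le i\le|C_t|,\\ \min\{1,\gamma a_i(Z_t)\},&i>|C_t|,\end{cases}\qquad \pi_*=\min\{1,\gamma/M\}.$$

Draw $U_t$ uniformly from $[0,1]$ and return the top $D_t=\max\{i:U_t\le\pi_i\}$ candidates.

Let $e_i=1$ if $Y_t$ is among the top $i$ candidates, and let $e_i=1-\hat r_i(Z_t)$ otherwise. Then $e_K=\mathbf 1\{Y_t\ne\bot\}$. The feedback determines $e_0,\dots,e_{D_t}$, so we can compute

$$\hat n_t=e_0+\sum_{i=1}^{D_t}\frac{e_i-e_{i-1}}{\pi_i}. \tag{7}$$

### 4.2 Choosing the proposal from a certified budget

For two parameters $\theta_1,\theta_2\in(0,\pi_*/2]$, define

$$\bar N_t=\min_{\theta\in\{\theta_1,\theta_2\}}\frac1\theta\Big[\log\frac2\delta-\sum_{i\le t}\log(1-\theta\hat n_i)\Big],\qquad W_t=\sum_{i\le t}A_i-\phi\bar N_t. \tag{8}$$

The count $\bar N_t$ is an upper confidence bound on $N_t$, so $W_t$ is a lower confidence bound on the slack. With a scale $b>0$, the threshold is

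$$\tau_t=1-\frac{W_{t-1}-1}{b}. \tag{9}$$

In particular, the method returns the full pool whenever $W_{t-1}\le1$.

### 4.3 Learning the audit rates

The inputs are $\phi$, $T$, $\delta$ and a tolerance $\varepsilon\in(0,1]$. Let $M=(K+1)/\varepsilon$ and $n=\lceil\sqrt T\rceil$. The pilot returns the full pool on the first $2n$ queries, which reveals their labels.

Split $[0,1]$ into $\lceil n^{1/6}\rceil$ equal bins. Over the first $n$ queries, let $\hat F(I)$ and $\hat g(I)$ be the mean numbers of correct candidates and of all candidates with score in bin $I$. Put $\hat\rho=\sum_I\hat F(I)$. Let $\hat\eta$ equal $\hat F(I)/\hat g(I)$ on $I$, and zero on empty bins.

Set $\hat p_j(z)=\hat\eta(s(z,j))$, divide by the sum if it exceeds one, and give the remaining mass to $\bot$. Let $\hat\lambda$ be the smallest maximizer over $\mu\ge1$ of

$$\hat{\mathcal L}(\mu)=\mu\phi\hat\rho-\sum_I\big(\mu\hat F(I)-\hat g(I)\big)_+ .$$

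Substituting $\hat p$ and $\hat\lambda$ into Equation (4), in score order, defines $\hat m_i,\hat r_i,\hat c_i,\hat v_i$. Let $a(z)$ minimize the resulting objective in Equation (5) subject to $1/M\le a_i\le M$, with ties broken by a fixed measurable rule. Call the minimum $\hat\psi(z)$. Let $\hat\Psi$ be $1/M$ plus the mean of $\hat\psi$ over the second $n$ queries. Finally, set

$$\gamma=\Big(\frac{\hat\lambda^2\phi^2\kappa}{2\hat\Psi}\Big)^{1/3},\qquad \theta_1=\sqrt\kappa,\qquad \theta_2=\frac{2\gamma^2}{\hat\lambda\phi},\qquad b=\frac B{\sqrt\ell}+\sqrt{T\ell}, \tag{10}$$

and cap $\theta_1$ and $\theta_2$ at $\pi_*/2$. The parameter $\theta_2$ is tuned for the final query. The parameter $\theta_1$ lets the method start with a small reserve and build the rest gradually.

**Per-query procedure.**

1. Compute $\tau_t$ from Equation (9) and form $C_t$.
2. Draw $D_t$ and return the top $D_t$ candidates.
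3. Compute $\hat n_t$ from the feedback using Equation (7).
4. Update $W_t$ using Equation (8).

**Computation.** A query takes $O(K\log K)$ time: one sort, and one pass of pool-adjacent-violators to find $a(Z_t)$. The persistent state is the pilot histogram and a constant number of scalars.

## 5 Theory

We first treat coverage on arbitrary sequences. We then identify the least detectable way of hiding answers and derive the optimal cost.

### 5.1 Coverage with and without a failure probability

**Proposition 1 (Cumulative coverage).** *The method of Section 4 is $\delta$-valid for every score and every outcome of the pilot.*

The proof is in Appendix A.1. Errors in $\hat p$ affect only the cost.

The miss-budget rule of Anonymous (2026), run unchanged, is $0$-valid. It returns less than the full pool only when the hit count will remain at least $\phi t$, and a full-pool return never lowers $S_t$. No policy with such a guarantee can be efficient.

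**Proposition 2 (Linear cost of certainty).** *On i.i.d. queries, every $0$-valid policy satisfies*

$$\mathcal E_T\ge T\,\mathbb E\min\Big\{\lambda\phi\,p_\bot(Z),\ \sum_ic_i(Z)\Big\}.$$

*The expectation is positive whenever $\Psi>0$. The expected number of full-pool returns is at least $T(1-\rho/\phi)$.*

The proof is in Appendix A.2.

### 5.2 Optimal document cost

**Lemma 1 (Least detectable answers).** *There is a measurable family of vectors $x(z)=(x_y)_{y\in\mathcal Y\cup\{\bot\}}$ such that $\sum_yp_yx_y=0$, $-p_\bot x_\bot=\psi(z)$, and, for every $R\subseteq\mathcal Y$,*

$$I_z(R):=\sum_{j\in R}p_jx_j^2+\frac{\big(\sum_{j\in R}p_jx_j\big)^2}{1-p(R)}\ \le\ \Delta_z(R). \tag{11}$$

*The fraction is taken to be zero if $p(R)=1$.*

The proof is in Appendix A.3. Tilting $p_y$ to $p_y(1+hx_y)$ moves mass $h\psi(z)$ from $\bot$ into the pool. The quantity $I_z(R)$ is the Fisher information about $h$ gained by returning $R$. No set gains more of this information than it adds to the cost in Equation (3).

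**Theorem 1 (Exact document cost).** *Let $P$ be any query distribution with $\rho>0$ for which $\mathcal L$ has a unique maximizer. Let $\delta=\delta_T\le1/T$ with $\ell=o(T)$. Then*

$$\lim_{T\to\infty}\frac{\mathcal E_T^\star}{(T^2\ell)^{1/3}}=C^\star=3\Big(\frac{\lambda^2\phi^2\Psi^2}2\Big)^{1/3}. \tag{12}$$

*The lower bound also holds for policies that are only required to satisfy $Q(S_T<0)\le\delta$ under every i.i.d. query law $Q$.*

Appendices A.4 and A.6 prove the two directions. To leading order, protecting every prefix against an adaptive adversary therefore costs no more than protecting the last query under i.i.d. sampling.

**Stochastic conditions.** The next result concerns a given score and an unknown distribution. Let $F(\tau)=P(Y\in C(Z,\tau))$ and $g(\tau)=\mathbb E|C(Z,\tau)|$.

- **(A1)** The queries are i.i.d. and $\rho>0$.
- **(A2)** There is a $\tau^\star$ with $F(\tau)<\phi\rho$ for $\tau<\tau^\star$ and $F(\tau)>\phi\rho$ for $\tau>\tau^\star$. Atoms are allowed.
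- **(A3)** We have $p_j(z)=\eta(s(z,j))$ for an unknown nonincreasing Lipschitz function $\eta:[0,1]\to[0,1]$.

**Theorem 2 (Learning the optimal audits).** *Assume (A1) and (A2), fix $\varepsilon$, and let $\ell\to\infty$ with $\ell=o(T)$. The method of Section 4 has the following properties.*

*(a) Under (A3), $\lambda$ is unique and*

$$\max_{t\le T}\mathcal E_t\le\Big[3\Big(\frac{\lambda^2\phi^2(\Psi+\varepsilon)^2}{2}\Big)^{1/3}+o(1)\Big](T^2\ell)^{1/3}.$$

*(b) Without (A3), if $g$ is continuous at $\tau^\star$, then $T^{-1}\mathbb E\sum_t|R_t|\to g(\tau^\star)$, the best feasible fixed-threshold cost. If $F$ and $g$ are twice continuously differentiable near $\tau^\star$ and $F'(\tau^\star)>0$, then $\mathbb E\sum_t|R_t|\le Tg(\tau^\star)+O(B)$.*

The proof is in Appendix A.5.

**Unknown horizon.** Restart the method on epochs of length $2^j$, $j\ge1$, with failure probabilities $\delta/(j(j+1))$. Slack adds across epochs, so coverage holds forever with probability at least $1-\delta$. For fixed $\delta$, summing Theorem 2(a) over epochs gives $\mathcal E_t=O((t^2\log\log t)^{1/3})$. We do not claim that this logarithmic factor is optimal.

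## 6 Examples

The following values are calculations from the formulas above. We report no experiments.

**A pool of 51 documents.** Let $\phi=0.9$, and suppose that queries differ only in their hidden labels. Let $p_1=0.75$, $p_2=0.04$ and $p_\bot=0.2$, and let the other 49 candidates share mass $0.01$ equally. Then $\lambda=4/3$ and $J^\star=0.96$.

Suppose a $0$-valid policy returns the full pool on an expected fraction $f$ of queries. Equation (16) and $S_T\le\alpha N_T$ give $\phi p_\bot(1-f)\le\alpha\rho$. Hence $f\ge5/9$, and the policy returns at least $28.3$ documents per query.

For audits, the concave majorant has two pieces: candidate 2, and candidates 3 to 51. They give $\Psi\approx0.170+0.683=0.853$ and $C^\star\approx2.42$. The optimal cost per query is $0.96+(C^\star+o(1))(\ell/T)^{1/3}$. Optimal audits reach the second document about 13 times as often as the rest. Forcing every audit to use the full pool would raise the value in Equation (5) to about $1.41$.

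**Large pools.** Fix $\rho<\phi$ and let $p_i\propto i^{-\beta}$ with $\beta>2$. Both $\lambda$ and $\sum_i\sqrt{p_i}$ stay bounded as $K$ grows, so Equation (6) bounds $C^\star$ independently of $K$. By Proposition 2, certainty costs at least $K(1-\rho/\phi)$ documents per query.

## 7 Conclusion

Cumulative coverage can be protected without assuming that the pool contains the answer. Doing so with certainty generally has linear excess cost. A small failure probability reduces that cost to $(C^\star+o(1))(T^2\log(1/\delta))^{1/3}$, and randomly deepened prefixes of the ranking are optimal among all returned sets. The coverage guarantee is finite-sample. The cost law is asymptotic for a fixed distribution, and our remainder bounds decay slowly and are not uniform in $K$. We leave open the constant when $\lambda$ is not unique, and the regime in which $\log(1/\delta)$ is proportional to $T$.

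## A PROOFS OF THE COVERAGE AND COST RESULTS

We use two standard inequalities. By Ville's inequality, a nonnegative supermartingale started at one ever reaches $1/q$ with probability at most $q$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, an empirical distribution function of $n$ i.i.d. samples has uniform error above $q$ with probability at most $2e^{-2nq^2}$ (Massart, 1990). We also use the power-series bound

$$y\le-\log(1-y)\le y+\frac{y^2}{2(1-q)}\qquad\text{for }|y|\le q<1. \tag{13}$$

### A.1 Proof of Proposition 1

We first compute the moments of the audit estimate for a fixed label.

*Proof.* Condition on the past and on $(Z_t,Y_t)$, so that only $U_t$ is random. The variables $V_i=\mathbf 1\{D_t\ge i\}/\pi_i$ form a martingale in $i$, with $V_0=1$ and $\mathbb EV_i^2=1/\pi_i$. Summation by parts gives

$$\hat n_t-e_K=\sum_{i=1}^K(e_i-e_{i-1})(V_i-1)=\sum_{i=1}^K(e_K-e_{i-1})(V_i-V_{i-1}).$$

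Consequently,

$$\mathbb E\hat n_t=e_K,\qquad \mathbb E\hat n_t^2=e_K+\sum_{i=1}^K(e_K-e_{i-1})^2\Big(\frac1{\pi_i}-\frac1{\pi_{i-1}}\Big)\le\frac1{\pi_*}. \tag{14}$$

We can also write $\hat n_t=e_{D_t}/\pi_{D_t}-\sum_{i=1}^{D_t}e_{i-1}(1/\pi_i-1/\pi_{i-1})$. Both terms lie in $[0,1/\pi_*]$, so $|\hat n_t|\le1/\pi_*$.

For $\theta\le\pi_*/2$, the process $e^{\theta N_t}\prod_{i\le t}(1-\theta\hat n_i)$ is therefore positive. Each new factor has conditional mean $e^{\theta e_K}(1-\theta e_K)\le1$, so the process is a supermartingale. Apply Ville's inequality for $\theta_1$ and $\theta_2$, conditionally on the pilot. With probability at least $1-\delta$, we have $N_t\le\bar N_t$, and hence $S_t\ge W_t$, for every $t$.

On this event, argue by induction from $S_0=0$. If $W_{t-1}\le1$, the full pool is returned and $S_t\ge S_{t-1}\ge0$. Otherwise $S_t\ge S_{t-1}-\phi\ge W_{t-1}-\phi>0$. Pilot queries receive the full pool and contribute nonnegative slack. □

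### A.2 The cost identity and proof of Proposition 2

The concave function $\mathcal L$ increases on $[0,1]$ and satisfies $\mathcal L(\mu)\le K-\alpha\rho\mu$. Its maximizers therefore exist and lie in $[1,K/(\alpha\rho)]$. For every set $R$,

$$|R|=\lambda p(R)-\sum_j(\lambda p_j-1)_++\Delta_z(R). \tag{15}$$

Thus every feasible rule costs at least $\mathcal L(\lambda)$. The one-sided derivatives of $\mathcal L$ at $\lambda$ give

$$\mathbb E\sum_jp_j\mathbf 1\{\lambda p_j>1\}\le\phi\rho\le\mathbb E\sum_jp_j\mathbf 1\{\lambda p_j\ge1\}.$$

A mixture of these two rules has $\Delta=0$ and hit probability exactly $\phi\rho$. This proves Equation (2). For any policy, $\mathbb EA_t=\mathbb E\,p(R_t)$ and $\mathbb EN_T=\rho T$, so summing Equation (15) proves Equation (3).

*Proof of Proposition 2.* Fix $Z_1,\dots,Z_T$. There are finitely many label sequences, so for almost every random seed the policy has $S_T\ge0$ on all of them.

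Take such a seed and any label sequence. Whenever $Y_t=\bot$ and $R_t\ne\mathcal Y$, change the label to a candidate outside $R_t$. All feedback, and hence every returned set, stays the same. Each change lowers $S_T$ by $\phi$, and the new slack is still nonnegative. The original sequence must therefore satisfy

$$S_T\ge\phi\,\#\{t:Y_t=\bot,\ R_t\ne\mathcal Y\}. \tag{16}$$

By Equation (3),

$$\mathcal E_T\ge\sum_t\mathbb E\big[\lambda\phi\,p_\bot(Z_t)\mathbf 1\{R_t\ne\mathcal Y\}+\Delta_{Z_t}(R_t)\big].$$

Since $\Delta_z(\mathcal Y)=\sum_ic_i$, the first claim follows. Positivity follows from Equation (6).

Let $H$ count full-pool returns. Equation (16) and $S_T\le\alpha N_T$ give $\phi\big((1-\rho)T-\mathbb EH\big)\le\alpha\rho T$. This rearranges to $\mathbb EH\ge T(1-\rho/\phi)$. □

### A.3 Proof of Lemma 1

The optimality conditions of Equation (5) give Equation (11) for prefixes. We then show that some prefix is a worst set.

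*Proof.* Call the candidates with $p_i\ge1/\lambda$ the *head*, and those with $0<p_i<1/\lambda$ the *tail*. Head candidates have $c_i=0$, and candidates with $p_i=0$ have $v_i=0$. Sending their intensities to $\infty$ and $0$, respectively, removes them from Equation (5). If the tail is empty or $p_\bot=0$, then $\psi(z)=0$ and we take $x=0$.

Otherwise, renumber the tail as $1,\dots,d$. Let $m_0$ and $r_0$ now denote the values after the head, and note that $r_d=1$. All tail values $c_i,v_i$ are positive. The objective thus has a unique minimizer $a$, which depends continuously on $(c,v)$. This makes the construction below measurable in $z$.

**Optimality conditions.** Adding a small positive number to $a_1,\dots,a_i$ preserves monotonicity. Subtracting one does too, if $i=d$ or $a_i>a_{i+1}$. Hence

$$\sum_{k\le i}\frac{v_k}{a_k^2}\le\sum_{k\le i}c_k,\qquad\text{with equality if }i=d\text{ or }a_i>a_{i+1}. \tag{17}$$

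On each maximal run of equal intensities, $a^2$ is therefore the run's total $v$ divided by its total $c$. These slopes decrease from run to run, and the partial sums within a run lie on or below its chord. This proves the closed form in Section 3.3. It also gives $\sum_kc_ka_k=\sum_kv_k/a_k=\psi(z)$.

**The tilt.** Let $R^{(i)}$ consist of the head and tail candidates $1,\dots,i$. Put $f_i(y)=1$ for $y\in R^{(i)}$, and $f_i(y)=1-r_i$ otherwise. Then $f_i(Y)$ is the conditional probability of $Y\ne\bot$ given the feedback from $R^{(i)}$. It is a martingale in $i$, and $f_d(Y)=\mathbf 1\{Y\ne\bot\}$ almost surely. Since

$$\mathbb E(f_d-f_i)^2=m_ir_i(1-r_i)=p_\bot(1-r_i),$$

its $i$th increment has variance $v_i$. Define

$$x=\sum_{k=1}^d\frac{f_k-f_{k-1}}{a_k}.$$

Then $\mathbb Ex_Y=0$, and orthogonality of the increments gives

$$-p_\bot x_\bot=\mathbb E[x_Yf_d(Y)]=\sum_kv_k/a_k=\psi(z).$$

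For any $R$, the quantity $I_z(R)$ is the second moment of the conditional mean of $x_Y$ given the feedback from $R$. For a prefix, Equation (17) therefore gives

$$I_z(R^{(i)})=\sum_{k\le i}v_k/a_k^2\le\Delta_z(R^{(i)}).$$

**A monotonicity property.** The vector $x$ vanishes on the head. Let $q_i=\sum_{k\le i}(r_k-r_{k-1})/a_k$. On the tail,

$$x_i=\frac{r_{i-1}}{a_i}-q_{i-1}=\frac{r_i}{a_i}-q_i. \tag{18}$$

Thus $x_1>0$ and $x_{i+1}-x_i=r_i(1/a_{i+1}-1/a_i)\ge0$.

We claim that $w_i=\sqrt{c_i/p_i}-x_i$ is nondecreasing. If $a_i=a_{i+1}$, then $x_i=x_{i+1}$, and $c_i/p_i=1/p_i-\lambda$ is nondecreasing in $i$. If $a_i>a_{i+1}$, compare the equality in Equation (17) at $i$ with the inequalities at $i-1$ and $i+1$. This gives

$$c_i\le\frac{v_i}{a_i^2}\le\frac{p_ir_i^2}{a_i^2},\qquad c_{i+1}\ge\frac{v_{i+1}}{a_{i+1}^2}\ge\frac{p_{i+1}r_i^2}{a_{i+1}^2}.$$

By Equation (18), $w_i\le q_i\le w_{i+1}$. The claim follows.

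**Arbitrary sets.** Adding a head candidate to $R$ cannot lower $I_z(R)-\Delta_z(R)$. Neither can deleting a candidate with $p_j=0$. We may therefore assume that $R$ is the head together with a subset $J$ of the tail. Since $x_j>0$ on the tail and $m_0-p(J)\ge p_\bot>0$, maximizing a quadratic gives

$$I_z(R)-\Delta_z(R)=\max_{q\ge0}\Big\{\sum_{j\in J}\big[p_j(x_j+q)^2-c_j\big]-m_0q^2\Big\}.$$

For fixed $q$, the $j$th summand is positive exactly when $w_j<q$. By the claim, these indices form a prefix, possibly empty. The maximum over $J$ is thus attained at a prefix, where it is at most zero. □

### A.4 Proof of the lower bound in Theorem 1

A policy that spends little on information cannot rule out the tilt of Lemma 1. It must then hold enough slack to be valid under the tilted law.

*Proof.* Write $\Delta_t=\Delta_{Z_t}(R_t)$ and $\Sigma=\sum_{t\le T}\Delta_t$. We have $\mathbb E(S_T)_-\le\delta T\le1$, so Equation (3) settles the case $\Psi=0$. Suppose $\Psi>0$. We first show that

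$$P(\Sigma\le aB,\ S_T\le\sigma B)\to0\qquad\text{for all }a,\sigma>0\text{ with }a\sigma^2<2\phi^2\Psi^2. \tag{19}$$

**The alternative law.** Replace $x(z)$ by zero wherever $\max_y|x_y(z)|>\Gamma$, and let $\Psi_\Gamma=\mathbb E[-p_\bot x_\bot]$. Equation (11) still holds, and $\Psi_\Gamma\uparrow\Psi$ as $\Gamma\to\infty$. Choose $\Gamma$ and $u>0$ such that $au^2<2$ and $\sigma<\phi u\Psi_\Gamma$.

Put $h=u\kappa^{1/3}$. Then $h\to0$, $hT=uB$ and $h^2B=u^2\ell$. For large $T$, let $Q$ have the same law of $Z$ as $P$, with label probabilities $p_y(1+hx_y)$.

**The likelihood ratio.** The transcript consists of the policy's seed and all triples $(Z_t,R_t,O_t)$. Let $\xi_t$ be the conditional mean under $P$ of $x_{Y_t}(Z_t)$ given the $t$th triple. The likelihood ratio of the transcript is

$$\Lambda=\frac{dQ}{dP}=\prod_{t\le T}(1+h\xi_t).$$

Given the past, $Z_t$ and $R_t$, the variable $\xi_t$ has mean zero and second moment $I_t=I_{Z_t}(R_t)\le\Delta_t$. Also $|\xi_t|\le\Gamma$.

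Let $\chi_t=\mathbf 1\{\sum_{i\le t}\Delta_i\le aB\}$, which is determined before $O_t$ is seen. The martingale sums $\sum_t\chi_t\xi_t$ and $\sum_t\chi_t(\xi_t^2-I_t)$ have variances at most $aB$ and $\Gamma^2aB$. On the event $E=\{\Sigma\le aB\}$, every $\chi_t$ equals one. Hence, on $E$,

$$\sum_t\xi_t=O_P(\sqrt B),\qquad \sum_t\xi_t^2\le aB+O_P(\sqrt B). \tag{20}$$

Since $h\sqrt B=u\sqrt\ell=o(\ell)$, Equation (13) gives $\log\Lambda\ge-(au^2/2+o_P(1))\ell$ on $E$. Fix $\nu\in(au^2/2,1)$. Then

$$P(E,\ \Lambda<\delta^\nu)\to0. \tag{21}$$

**The hidden slack.** Given the seed and the queries, the label sequences that produce a given transcript form a product set. Under either law, the labels are therefore conditionally independent given the transcript, and $S_T$ has conditional variance at most $T/4$. Let $S^P$ and $S^Q$ be its conditional means under the two laws.

If $S^Q<-\sqrt T$, Chebyshev's inequality shows that $S_T<0$ has conditional $Q$-probability at least $3/4$. Validity under $Q$ thus gives $Q(S^Q<-\sqrt T)\le4\delta/3$. It follows that

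$$P(S^Q<-\sqrt T,\ \Lambda\ge\delta^\nu)\le\tfrac43\delta^{1-\nu}\to0. \tag{22}$$

Let $\omega_t$ be the conditional $P$-probability of $Y_t=\bot$ given the transcript. By Bayes' rule, its counterpart under $Q$ is $\omega_t(1+hx_\bot(Z_t))/(1+h\xi_t)$. Hence

$$S^P-S^Q=\phi h\sum_t\omega_t\big(\xi_t-x_\bot(Z_t)\big)+O(h^2T).$$

The bounded variables $-\omega_tx_\bot(Z_t)$ have conditional mean $\Psi_\Gamma$ given the past, so their sum is $T\Psi_\Gamma+O_P(\sqrt T)$. On $E$, Equation (20) and the Cauchy–Schwarz inequality give $\sum_t|\xi_t|=O_P(\sqrt{TB})=o_P(T)$. Therefore, on $E$,

$$S^P-S^Q=(\phi u\Psi_\Gamma+o_P(1))B.$$

By Equations (21) and (22), $P(E,\ S^Q<-\sqrt T)\to0$. Moreover, $S_T-S^P=O_P(\sqrt T)$ and $\sqrt T=o(B)$. Since $\sigma<\phi u\Psi_\Gamma$, Equation (19) follows.

**Total cost.** Fix $0<c<C^\star$. On the triangle $\{a,\sigma\ge0:a+\lambda\sigma\le c\}$,

$$a\sigma^2\le\frac{4c^3}{27\lambda^2}<2\phi^2\Psi^2.$$

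By compactness, finitely many rectangles from Equation (19) cover the triangle. Thus $P(S_T\ge0,\ \Sigma+\lambda S_T\le cB)\to0$. Since $P(S_T<0)\le\delta$, Equation (3) gives $\mathcal E_T\ge(1-o(1))cB-\lambda$. Let $c\uparrow C^\star$. □

### A.5 Proof of Theorem 2

We control the pilot, show that threshold fluctuations have negligible cost, and then add up the audits and the reserve.

*Proof.* **Good pilots.** Call the pilot *good* if all of the following hold:

- The empirical version of $F$ from the first $n$ queries has uniform error at most $n^{-1/3}$.
- The empirical version of $g$ has uniform error at most $Kn^{-1/3}$.
- The second-sample mean of $\hat\psi$ is within $n^{-1/3}$ of its conditional expectation.

The function $g$ is a sum of $K$ distribution functions, and $F$ agrees on $[0,1]$ with the distribution function of the correct score if $\bot$ is given score 2. Taking $a\equiv1$ shows that $0\le\hat\psi\le(K+1)/2$. The DKW and Hoeffding inequalities therefore show that the pilot is good with probability $1-o(1/T)$. Bad pilots and the pilot queries together cost $O(\sqrt T)=o(B)$.

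From now on, condition on a good pilot. Sums run over the first $T'\le T$ later queries. All asymptotic bounds are uniform over good pilots and over $T'$, and $\mathbb E_t$ conditions on everything before query $t$.

For large $T$, the bound $\hat{\mathcal L}(\mu)\le K-\alpha\hat\rho\mu$ gives $1\le\hat\lambda\le2K/(\alpha\rho)$. Also $1/M\le\hat\Psi\le K+1$. Hence $\gamma$ and $\pi_*=\gamma/M$ have order $\kappa^{1/3}$, and $\theta_2$ has order $\kappa^{2/3}$. The caps are inactive, $\theta_2\le\theta_1$, and $b/B=\ell^{-1/2}+\kappa^{1/6}\to0$.

**The reserve.** Put $u_t=\bar N_t-\sum_{i\le t}\hat n_i$. By Equation (13), $u_t$ is the minimum of two sequences whose increments lie in $[0,\theta_1\hat n_t^2]$. Its own increments lie in the same interval. Equation (14) gives

$$u_0=O(\sqrt{T\ell}),\qquad 0\le\mathbb E_t(u_t-u_{t-1})\le\theta_1/\pi_*=o(1).$$

Using $\theta_2$ in the minimum, and noting that $\theta_2/\pi_*\to0$, we get

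$$\mathbb Eu_{T'}\le\frac{\ell+\log2}{\theta_2}+(1+o(1))\frac{\theta_2}2\sum_t\mathbb E\hat n_t^2=O(B). \tag{23}$$

**Threshold tracking.** Let $G(\tau)=(\tau-\tau^\star)(F(\tau)-\phi\rho)\ge0$. We show that

$$\sum_t\mathbb EG(\tau_t)=o(B),\qquad \mathbb ES_{T'}\le\phi\,\mathbb Eu_{T'}+o(B). \tag{24}$$

We have $\tau_{t+1}=\tau_t+X_t/b$, where $X_t=\phi\hat n_t+\phi(u_t-u_{t-1})-A_t$. Since $|X_t|\le1+2|\hat n_t|$, Equation (14) gives $\mathbb EX_t^2=O(\kappa^{-1/3})$. An audit extends the proposal with probability at most $\gamma M$. Hence

$$\big|\mathbb E_tX_t+F(\tau_t)-\phi\rho\big|\le\zeta_t:=\gamma M+\mathbb E_t(u_t-u_{t-1}).$$

Here $\zeta_t=o(1)$ uniformly, and $\sum_t\mathbb E\zeta_t=O(B)$. Expanding $(\tau_{t+1}-\tau^\star)^2$ and summing gives

$$\frac b2\mathbb E(\tau_{T'+1}-\tau^\star)^2+\sum_t\mathbb EG(\tau_t)\le\frac b2(\tau_1-\tau^\star)^2+\sum_t\frac{\mathbb EX_t^2}{2b}+\sum_t\mathbb E\big[|\tau_t-\tau^\star|\zeta_t\big].$$

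The first term on the right is $O(b)$, because $u_0=O(b)$. The second is also $O(b)$, because $T\kappa^{-1/3}=B^2/\ell\le b^2$.

For the third term, fix $q>0$. By (A2), $|F(\tau)-\phi\rho|$ is bounded away from zero on $|\tau-\tau^\star|\ge q$. For large $T$, therefore,

$$|\tau_t-\tau^\star|\zeta_t\le q\zeta_t+G(\tau_t)/2.$$

Move the $G$ terms to the left and let $q\downarrow0$. Both $\sum_t\mathbb EG(\tau_t)$ and $b\,\mathbb E(\tau_{T'+1}-\tau^\star)^2$ are then $o(B)$.

By Equation (9) and the Cauchy–Schwarz inequality, $\mathbb EW_{T'}\le1+b+b\,\mathbb E|\tau_{T'+1}-\tau^\star|=o(B)$. Unbiasedness of $\hat n_t$ gives $\mathbb ES_{T'}=\mathbb EW_{T'}+\phi\,\mathbb Eu_{T'}$. This proves Equation (24).

**Part (b).** Audits add at most $K\gamma M$ documents per query in expectation, or $O(B)$ in total. By Equation (24), the expected fraction of queries with $|\tau_t-\tau^\star|\ge q$ vanishes for each $q>0$. Continuity of $g$ at $\tau^\star$ gives the first claim.

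In the smooth case, put $\lambda'=g'(\tau^\star)/F'(\tau^\star)\ge0$. For some constant $C_0$ and all $\tau$,

$$g(\tau)-g(\tau^\star)\le\lambda'(F(\tau)-\phi\rho)+C_0G(\tau).$$

Near $\tau^\star$ this is Taylor's theorem. Elsewhere, $G$ is bounded away from zero and the other terms are bounded. The second claim now follows from Equation (24) and $\sum_t\mathbb E(F(\tau_t)-\phi\rho)\le\mathbb ES_{T'}=O(B)$.

**Part (a): the multiplier.** Under (A3), $dF=\eta\,dg$, and score order agrees with the order in Section 3.3. Condition (A2) gives $F(\tau^\star-)\le\phi\rho\le F(\tau^\star)$. In particular $\eta(\tau^\star)>0$, since otherwise $F(\tau^\star-)=\rho$.

If $\mu>1/\eta(\tau^\star)$, the set $\{\mu\eta>1\}$ contains every score up to some point beyond $\tau^\star$. By (A2), the left derivative of $\mathcal L$ at $\mu$ is negative. If $\mu<1/\eta(\tau^\star)$, the set $\{\mu\eta\ge1\}$ is empty or ends strictly before $\tau^\star$, and the right derivative is positive. Hence $\lambda=1/\eta(\tau^\star)$ is the unique maximizer.

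**Part (a): proposal cost.** Let $L>0$ be a Lipschitz constant for $\eta$. The expected gap $\mathbb E\Delta_Z(C(Z,\tau))$ is the integral of $|1-\lambda\eta|\,dg$ over $(\tau^\star,\tau]$ if $\tau\ge\tau^\star$, and over $(\tau,\tau^\star)$ otherwise.

Suppose $|\tau-\tau^\star|\le1/(2\lambda L)$. On this interval, $|1-\lambda\eta|\le\lambda L|\tau-\tau^\star|$ and $dg\le2\lambda\,dF$. Its $F$-mass is at most $|F(\tau)-\phi\rho|$. The expected gap is thus at most $2\lambda^2L\,G(\tau)$. For other $\tau$, the gap is bounded and $G$ is bounded away from zero. By Equation (24), $\sum_t\mathbb E\Delta_{Z_t}(C_t)=o(B)$.

Adding document $i$ to a set raises its gap by at most $c_i$. Consequently,

$$\sum_t\mathbb E\Delta_{Z_t}(R_t)\le\gamma T\,\mathbb E\sum_ic_ia_i+o(B). \tag{25}$$

**Part (a): pilot estimates.** In each bin, $\hat\eta\le1$ and $\hat\eta\,\hat g(I)=\hat F(I)$. Hence $|\hat\eta\,g(I)-F(I)|\le2(K+1)n^{-1/3}$, where $F(I)$ and $g(I)$ are the population masses of $I$. Summing over bins gives

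$$\int|\hat\eta-\eta|\,dg\le2(K+1)\lceil n^{1/6}\rceil n^{-1/3}+LKn^{-1/6}\to0.$$

Normalizing $\hat p$ and adding its $\bot$ coordinate increase its $\ell_1$ error by a factor of at most four. So $\mathbb E\|\hat p(Z)-p(Z)\|_1\to0$. The same bounds show that $\hat{\mathcal L}\to\mathcal L$ uniformly on bounded intervals. Since $\lambda$ is unique, $\hat\lambda\to\lambda$.

Let $\Psi_M$ be defined like $\Psi$, with the extra constraint $1/M\le a_i\le M$. Clipping $a$ to this range raises the objective by at most $\sum_i(c_i+v_i)/(2M)\le(K+1)/(2M)$. Hence $\Psi_M+1/M\le\Psi+\varepsilon$.

The values $c_i$ and $v_i$ are Lipschitz in $(p,\lambda)$ for bounded $\lambda$. For $v_i$, note that $\sum_{k>i}v_k=p_\bot(1-r_i)$ has the form $yy'/(y+y')$, with $y=p_\bot$ and $y'=m_i-p_\bot$. The largest difference between the estimated and true objectives over $a\in[1/M,M]^K$ therefore has vanishing expectation. It follows that

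$$\mathbb E\sum_i\Big(c_ia_i+\frac{v_i}{a_i}\Big)\to2\Psi_M,\qquad \hat\Psi\to\Psi_M+\frac1M. \tag{26}$$

**Part (a): audit variance.** Given $Z_t$,

$$\mathbb E(e_K-e_i)^2=\sum_{k>i}v_k+m_i(\hat r_i-r_i)^2.$$

Since $m_ir_i=p_\bot$ and $\hat m_i\hat r_i=\hat p_\bot$, we have $m_i|\hat r_i-r_i|\le2\|\hat p-p\|_1$. Substituting into Equation (14) and summing by parts yields

$$\mathbb E_t[\hat n_t^2\mid Z_t]\le1+\sum_iv_i\Big(\frac1{\pi_i}-1\Big)+\frac{2\|\hat p-p\|_1}{\pi_*}.$$

Hence $\gamma\,\mathbb E\hat n_t^2\le\mathbb E\sum_iv_i/a_i+o(1)$. Equation (10) gives $\hat\lambda\phi\ell/\theta_2=\gamma T\hat\Psi$ and $\hat\lambda\phi\theta_2/2=\gamma^2$. Equations (23) and (24) now show that

$$\lambda\,\mathbb ES_{T'}\le\gamma T\Big(\hat\Psi+\mathbb E\sum_i\frac{v_i}{a_i}\Big)+o(B). \tag{27}$$

Add Equations (25) and (27), and use Equations (3) and (26). The excess cost is at most

$$3\gamma T\hat\Psi+o(B)=3\Big(\frac{\hat\lambda^2\phi^2\hat\Psi^2}2\Big)^{1/3}B+o(B).$$

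Finally, $\hat\lambda\to\lambda$ and $\lim\hat\Psi\le\Psi+\varepsilon$. □

### A.6 Proof of the upper bound in Theorem 1

A policy designed for $P$ may choose its own score, which makes (A3) automatic.

*Proof.* Use the score $s(z,j)=1-p_j(z)$. Then (A3) holds with $\eta(s)=1-s$.

Because $\lambda$ is the unique maximizer of the concave function $\mathcal L$, its right derivative is positive for $0<\mu<\lambda$ and negative for $\mu>\lambda$. That derivative equals $\phi\rho-F(1-1/\mu)$. Also $F(\tau)=\rho$ for $\tau\ge1$. Hence (A2) holds with $\tau^\star=1-1/\lambda$.

The method is $\delta$-valid by Proposition 1. Theorem 2(a) therefore gives

$$\limsup_{T\to\infty}\frac{\mathcal E_T^\star}{B}\le3\Big(\frac{\lambda^2\phi^2(\Psi+\varepsilon)^2}2\Big)^{1/3}$$

for every $\varepsilon\in(0,1]$. Let $\varepsilon\downarrow0$. Together with Appendix A.4, this proves Equation (12). □
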